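# Maximin designs for discriminating between dose-response models with any number of components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well one design can discriminate among all members of an infinite nested class of non-linear dose-response models when only a range is known for the non-linear parameters. The $k$th model consists of an intercept and $k$ exponential or $k$ Hill (Emax) components on the dose interval $[0,T]$. In both classes there is an efficiency guarantee that does not depend on the number of models. For exponential components with rates up to $B$, the best guarantee has exact order $(BT)^{-2/3}$. This order is attained by cubically spaced doses, which require no nominal values. For Hill components we find the unique maximin design and its exact efficiency, in closed form for parameter ranges of more than three orders of magnitude. The results hold for both $D_1$- and $T$-efficiencies, and the same designs protect parameter estimation in every model.

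## 1. Introduction

A dose-response study usually has to be planned before the appropriate model is known. For the nested exponential models of Slob [16], Dette, Pepelyshev, Shpilev and Wong [10] proposed designs that maximize the smallest of several discrimination efficiencies. They computed such designs for four comparisons at fixed nominal values and found minimal efficiencies of about 70%.

This leaves open whether good protection is a property of the models or only reflects the small number of comparisons. Mixing the optimal designs for $N$ comparisons guarantees efficiency $1/N$. That bound is useless if the number of components is unrestricted or the parameters range over a continuum.

For polynomial regression, Dette [6] found the maximin designs for identifying the degree. Dette, Melas and Shpilev [9] studied the standardized maximin version of the $T$-criterion of Atkinson and Fedorov [3]. They solved it for two polynomials whose degrees differ by two, and proved the efficiency bound $1/s$ for two linear models that differ by $s$ parameters. For non-linear models there are characterizations and algorithms [5, 7, 11], and locally optimal designs are known for certain rational and exponential models [8, 12]. To our knowledge, no efficiency bound that is uniform in the order and in the parameters has been given for either of these classes.

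We obtain such bounds and show that they cannot be improved. For the multi-component extension of the exponential models in [10], we determine the maximin efficiency up to absolute constants. For the corresponding Hill models we solve the maximin problem exactly. The two answers are quite different: uncertainty about the parameters costs a power of their range in the first class and only a logarithm in the second.

Section 2 introduces the models and relates the local and global efficiency criteria. Section 3 contains the two main theorems, and Section 4 treats estimation and designs with finitely many doses. Conclusions are in Section 5, and the proofs are in the Appendix.

## 2. Two classes of nested dose-response models

Observations are independent and normal with a common variance, and the dose $t$ lies in $[0,T]$. Let $\Theta=[A,B]$ with $0<A<B$, and put
$$
\varphi_b(t)=e^{-bt}\quad\text{(exponential class)},\qquad \varphi_b(t)=\frac1{1+bt}\quad\text{(Hill class)}.
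$$
The models $\mathcal M_0\subset\mathcal M_1\subset\cdots$ for the mean response are
$$
\mathcal M_k=\Big\{a_0+\sum_{j=1}^k a_j\varphi_{b_j}:\ a_j\in\mathbb R,\ b_j\in\Theta\Big\}.
$$
We call the $b_j$ *rates*. In the exponential class, $\mathcal M_1$ covers models (2.1), (2.2) and (2.4) of [10]. A fixed shape exponent $d$ is accommodated by using $t^d$ as the dose.

A design $\xi$ is a probability measure on $[0,T]$. We write $d_\xi$ and $d_\infty$ for distances in $L^2(\xi)$ and in the uniform norm. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

For a list $\Lambda$ of $n$ rates, let $V(\Lambda)$ be the span of $1$ and the derivatives $\partial_b^l\varphi_b$, where $b\in\Lambda$ and $l$ is less than the multiplicity of $b$. This is a Chebyshev space of dimension $n+1$. The constant and the successive divided differences of $b\mapsto\varphi_b$ form a basis that depends continuously on $\Lambda$. Commas denote concatenation of lists. Thus the gradient of $\mathcal M_k$, at distinct rates $\beta=(\beta_1,\dots,\beta_k)$ and non-zero $a_1,\dots,a_k$, spans $V(\beta,\beta)$.

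### 2.1. Efficiencies for testing one parameter

Let $g\in V(\Lambda,\lambda)\setminus V(\Lambda)$. When $g$ is added to the regression space $V(\Lambda)$, the variance of its estimated coefficient is proportional to $d_\xi(g,V(\Lambda))^{-2}$. The maximum of this distance over all designs is $d_\infty(g,V(\Lambda))$ [14]. The $D_1$-efficiency, which is the efficiency used in [10], is therefore
$$
\operatorname{eff}(\xi;\Lambda,\lambda)=\frac{d_\xi(g,V(\Lambda))^2}{d_\infty(g,V(\Lambda))^2}.
$$
It vanishes identically if $\xi$ has at most $n+1$ support points. Otherwise the divided difference basis shows that it is continuous in $(\Lambda,\lambda)$. Our first criterion is
$$
\Psi(\xi)=\inf\{\operatorname{eff}(\xi;\Lambda,\lambda):\ n\ge0,\ \Lambda\in\Theta^n,\ \lambda\in\Theta\}.
$$
It covers the test for one further component in every model, whether the other rates are known or estimated.

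### 2.2. Efficiencies against fixed alternatives

An *alternative of order $m$* is a curve $\eta=a_0+\sum_{i=1}^m a_i\varphi_{b_i}$ with distinct $b_i\in\Theta$ and with $a_1,\dots,a_m$ all positive or all negative. Its components therefore act in the same direction. For $m>k$, the $T$-efficiency for rejecting $\mathcal M_k$ when $\eta$ is true is
$$
\operatorname{eff}_k(\xi,\eta)=\frac{d_\xi(\eta,\mathcal M_k)^2}{\sup_{\xi'}d_{\xi'}(\eta,\mathcal M_k)^2}.
$$
This involves no linearization, and the benchmark design may depend on both $k$ and $\eta$.

Let $\Psi_T(\xi)$ be the infimum of these efficiencies over all $k\ge0$ and all alternatives of order $k+1$. Let $\Psi_{\rm all}(\xi)$ be the infimum over all $k\ge0$ and all alternatives of any order $m>k$. Clearly $\Psi_{\rm all}\le\Psi_T$. The following two lemmas hold in both classes and reduce these non-linear criteria to linear problems.

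**Lemma 2.1.** *For every design $\xi$, every $k\geq 0$, $\beta\in\Theta^k$ and $\lambda\in\Theta$,*
$$
\Psi(\xi)\le\Psi_T(\xi)\le\operatorname{eff}(\xi;(\beta,\beta),\lambda).
$$

**Lemma 2.2.** *Let $\gamma>0$. Suppose that for every $k$ and $\beta\in\Theta^k$ there is an $h\in L^2(\xi)$ of norm at most one, orthogonal to $V(\beta,\beta)$, with*
$$
\int h\varphi_b\,d\xi\ge\sqrt\gamma\;d_\infty(\varphi_b,V(\beta,\beta))\qquad\text{for all }b\in\Theta .
$$
*Then $\Psi_{\rm all}(\xi)\ge\gamma$.*

## 3. Maximin discriminating designs

### 3.1. Designs for the exponential class

Let $\xi_0$ have distribution function $(t/T)^{1/3}$. It is the limit, as $N\to\infty$, of equal allocation to the doses $T(i/N)^3$, $i=0,\dots,N$.

**Theorem 3.1.** *In the exponential class the following statements hold.*

(a) *For every $\Theta$ and $T$, each of $\Psi(\xi_0)$, $\Psi_T(\xi_0)$ and $\Psi_{\rm all}(\xi_0)$ is at least $c(1+BT)^{-2/3}$.*

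(b) *If $AT\le1$, then for every design $\xi$, each of $\Psi(\xi)$, $\Psi_T(\xi)$ and $\Psi_{\rm all}(\xi)$ is at most $C(1+BT)^{-2/3}$.*

The design $\xi_0$ does not depend on $\Theta$. The statement about $\Psi_{\rm all}$ allows any difference in dimension between the rival models, a case raised at the end of [10]. Equal spacing does not attain the optimal order: for testing a constant against the component $e^{-Bt}$, the uniform design has efficiency $O(1/(BT))$.

The proof of (b) explains the exponent. Take $T=1$. A cluster of $k$ rates near $B$ can imitate a slower component up to a dose near $4k/B$. If the slower rate is $B^{2/3}$, the useful doses lie in a window of width $B^{-2/3}$ at that point. As $k$ varies, the design must serve about $B^{2/3}$ separate windows. Part (a) shows that no combination of rates makes the problem harder than this.

### 3.2. Designs for the Hill class

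For $b\in\Theta$ put $p_b=\sqrt{1+bT}$, and define the design
$$
\omega_b(dt)=\frac{p_b\,dt}{\pi(1+bt)\sqrt{t(T-t)}} .
$$
Under $\omega_b$, the response $\varphi_b(t)$ has the arcsine distribution on its range. Let
$$
K(b,b')=\frac{2\sqrt{p_bp_{b'}}}{p_b+p_{b'}},\qquad
\varepsilon=\min_\nu\iint K(b,b')\,\nu(db)\,\nu(db'),\tag{3.1}
$$
where $\nu$ ranges over the probability measures on $\Theta$. We write KL for the Kullback–Leibler divergence.

**Theorem 3.2.** *Let $\nu$ attain the minimum in (3.1). Then $\nu$ has finite support, and in the Hill class the design $\xi^*=\int\omega_b\,\nu(db)$ satisfies*
$$
\Psi(\xi^*)=\Psi_T(\xi^*)=\frac\varepsilon2,\qquad \Psi_{\rm all}(\xi^*)\ge\frac{\varepsilon^2}2 .
$$
*For every design $\xi$,*
$$
\Psi(\xi)\le\Psi_T(\xi)\le\frac\varepsilon2\exp\{-\mathrm{KL}(\xi^*\,\|\,\xi)\}.\tag{3.2}
$$
*In particular, $\xi^*$ is the unique maximizer of both $\Psi$ and $\Psi_T$.*

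**Corollary 3.1.** *Let $\mathcal R=(1+BT)/(1+AT)$ and $g_0=(1+\sqrt5)/2$. If $\mathcal R\le(g_0+\sqrt{g_0})^8\approx4866.8$, then*
$$
\xi^*=\frac{\omega_A+\omega_B}2,\qquad \Psi(\xi^*)=\frac14+\frac{\mathcal R^{1/4}}{2(1+\mathcal R^{1/2})}.
$$
*As $\mathcal R\to\infty$, the maximin efficiency is asymptotic to $2\pi/\log\mathcal R$.*

Table 1 gives some values. Since $\mathcal R\le B/A$, knowing the rates to within a factor of 1000 suffices for an efficiency above one third at every step of the hierarchy.

**Table 1.** Guarantees for $\xi^*$ in the Hill class

| $\mathcal R$ | 2 | 10 | 100 | 1000 | 4000 |
|---|---|---|---|---|---|
| $\Psi=\Psi_T$ | 0.496 | 0.464 | 0.394 | 0.336 | 0.312 |
| Lower bound $\varepsilon^2/2$ for $\Psi_{\rm all}$ | 0.493 | 0.430 | 0.310 | 0.226 | 0.195 |

## 4. Efficiencies for estimating the parameters of the selected model

The data used to select a model are normally also used to fit it. The criterion $\Psi$ protects this second analysis. Moreover, finitely many doses suffice once the order is bounded.

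**Theorem 4.1.** *In either class, let $\xi$ be a design with $\Psi(\xi)>0$.*

(a) *Consider any $\mathcal M_k$ at distinct rates and non-zero $a_1,\dots,a_k$. The efficiency of $\xi$ for estimating any one rate is at least $\Psi(\xi)$, and its $D$-efficiency is at least $\Psi(\xi)^{2k/(2k+1)}$.*

(b) *Fix $k_0$ and $\delta>0$, and let finitely supported designs $\xi_N$ converge weakly to $\xi$. For large $N$, all $D_1$-efficiencies of $\xi_N$ with $n\le2k_0$ are at least $\Psi(\xi)-\delta$. So are all its $T$-efficiencies with $k\le k_0$ and alternatives of order $k+1$.*

## 5. Conclusions

The protection observed numerically in [10] does not depend on having a short list of models. In both classes, one non-sequential design has efficiency bounded away from zero over all orders and all rates in a given range. The unavoidable factor in sample size is of order $(BT)^{2/3}$ for exponential components. For consecutive Hill models it is asymptotic to $(\log\mathcal R)/(2\pi)$.

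Three questions remain open. In the exponential class we have found the optimal order, but not the optimal constant. In the Hill class, the maximum of $\Psi_{\rm all}$ is only located between $\varepsilon^2/2$ and $\varepsilon/2$. Finally, the shape exponent $d$ is fixed throughout, so tests about $d$ are not covered.

## Appendix: Proofs

### A.1. Proofs of Lemmas 2.1 and 2.2

The sign arguments below follow the classical theory of Chebyshev systems and of approximation by positive sums [4, 13]. We may assume that the alternative has positive coefficients.

Take points $t_0<\dots<t_{n+1}$ in $[0,T]$ and a list $\Lambda$ of $n$ rates. There is a unique functional
$$
\ell(f)=\sum_i(-1)^iw_if(t_i),\qquad w_i>0,\quad\sum_iw_i=1,
$$
that annihilates $V(\Lambda)$. The function $b\mapsto\ell(\varphi_b)$ has at most $n+1$ zeros in $[0,\infty)$, counted with multiplicity. These are therefore exactly $0$ and $\Lambda$. Its sign for large $b$ does not change when the $t_i$ are moved continuously. That sign is positive when $t_0=0$, since the limit is then $w_0$. Hence
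$$
\operatorname{sign}\ell(\varphi_b)=\operatorname{sign}\prod_{\lambda\in\Lambda}(b-\lambda),\qquad b>0.\tag{A.1}
$$

For a set $\Gamma$ of $n+1$ distinct rates, let $Z_\Gamma\in V(\Gamma)$ be the Chebyshev polynomial. It has uniform norm one, and $Z_\Gamma(t_i)=(-1)^i$ at suitable points $t_0<\dots<t_{n+1}$. Apply the functional on these points that annihilates $V(\Gamma\setminus b)$. Together with (A.1), this shows that the coefficient of $\varphi_b$ in $Z_\Gamma$ is
$$
\frac{(-1)^{\#\{b'\in\Gamma:\,b'>b\}}}{d_\infty(\varphi_b,V(\Gamma\setminus b))}.\tag{A.2}
$$

**First inequality of Lemma 2.1.** Let $\eta$ have rates $b_1<\dots<b_{k+1}$. For $\beta\in\prod_{i=1}^k[b_i,b_{i+1}]$ put
$$
D_i(\beta)=a_i\,d_\infty\big(\varphi_{b_i},V((b_j)_{j\ne i},\beta)\big),\qquad i=1,\dots,k+1.
$$
Each $D_i$ is continuous and vanishes exactly when $b_i$ occurs in $\beta$. So $D_i-D_{i+1}$ is non-positive on the face $\beta_i=b_i$ and non-negative on the face $\beta_i=b_{i+1}$.

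By the Poincaré–Miranda theorem, all $D_i$ take a common value $D$ at some $\beta^*$. Since $k$ entries cannot cover $k+1$ rates, $D>0$. Hence $\beta^*$ strictly interlaces the $b_i$. By (A.2), the Chebyshev polynomial $Z^*$ of these $2k+1$ rates satisfies
$$
DZ^*=\eta-\zeta^*,
$$
where $\zeta^*\in\mathcal M_k$ has positive coefficients at the rates $\beta^*$. In particular, $d_{\xi'}(\eta,\mathcal M_k)\le D$ for every design $\xi'$.

It remains to show that $\|\eta-\zeta\|_{L^2(\xi)}\ge\sqrt{\Psi(\xi)}\,D$ for all $\zeta\in\mathcal M_k$. By density, we may assume that the $k$ rates $\beta$ of $\zeta$ are distinct and differ from the $b_i$. Let $Z$ be the Chebyshev polynomial of $\{b_1,\dots,b_{k+1}\}\cup\beta$, and let $z_i$ be its coefficient at $b_i$. Let $\Gamma^-$ be the set of the $k$ rates at which $Z$ has a negative coefficient.

Suppose that $a_i<D|z_i|$ for all $i$. Then in $D(Z^*-Z)=\eta-\zeta^*-DZ$, every rate outside $\Gamma^-$ that occurs has a negative coefficient, and at least one such rate occurs. Let $\ell$ be the functional on the $2k+2$ alternation points of $Z^*$ that annihilates $V(\Gamma^-,\Gamma^-)$. By (A.1), $\ell(Z^*-Z)<0$. This contradicts $\ell(Z^*)=1\ge\ell(Z)$.

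Hence $a_i\ge D|z_i|$ for some $i$, and (A.2) gives
$$
\|\eta-\zeta\|_{L^2(\xi)}\ge a_i\,d_\xi\big(\varphi_{b_i},V((b_j)_{j\ne i},\beta)\big)\ge\sqrt{\Psi(\xi)}\,\frac{a_i}{|z_i|}\ge\sqrt{\Psi(\xi)}\,D .
$$
Only efficiencies with $n=2k$ were used.

**Second inequality of Lemma 2.1.** By continuity, assume that $\beta_1,\dots,\beta_k,\lambda$ are distinct interior points of $\Theta$. Put $V=V(\beta,\beta)$ and $\eta_s=\sum_j\varphi_{\beta_j}+s\varphi_\lambda$. For each $v\in V$, the model $\mathcal M_k$ contains a curve $\eta_0+sv+O(s^2)$. Hence
$$
\limsup_{s\downarrow0}s^{-1}d_\xi(\eta_s,\mathcal M_k)\le d_\xi(\varphi_\lambda,V).
$$
Choose $\xi'$ with $d_{\xi'}(\varphi_\lambda,V)=d_\infty(\varphi_\lambda,V)$. It has at least $2k+2$ support points. If $\zeta\in\mathcal M_k$ has rates $\beta'$, then
$$
\|\eta_s-\zeta\|_{L^2(\xi')}\ge\max\big\{d_{\xi'}(\eta_0,V(\beta'))-s,\ \ s\,d_{\xi'}(\varphi_\lambda,V(\beta,\beta'))\big\}.
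$$
Both distances are continuous in $\beta'\in\Theta^k$. Since $V(\beta,\beta')$ is a Chebyshev space of dimension $2k+1$, the first vanishes only when $\beta'$ is a permutation of $\beta$. Compactness now gives
$$
\liminf_{s\downarrow0}s^{-1}d_{\xi'}(\eta_s,\mathcal M_k)\ge d_\infty(\varphi_\lambda,V).
$$
Dividing the two estimates proves the claim. ∎

**Proof of Lemma 2.2.** Let $\eta$ have order $m>k$, let $\zeta\in\mathcal M_k$ have rates $\beta$, and put $V=V(\beta,\beta)$. Then
$$
\|\eta-\zeta\|_{L^2(\xi)}\ge\int h\eta\,d\xi\ge\sqrt\gamma\sum_{i=1}^ma_id_\infty(\varphi_{b_i},V)\ge\sqrt\gamma\,d_\infty(\eta,V).
$$
It suffices to show that $d_\infty(\eta,\mathcal M_k)\le d_\infty(\eta,V)$. This is trivial for $k=0$, so let $k\ge1$.

Let $v$ be the best uniform approximation to $\eta$ from $V$. By alternation, $\eta-v$ has distinct zeros $x_0,\dots,x_{2k}$. The $2k$ functions $b\mapsto\varphi_b(x_j)-\varphi_b(x_0)$ form a Chebyshev system on $\Theta$. Indeed, a non-trivial combination has at most $2k$ zeros in $[0,\infty)$, and one of them is $b=0$.

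The moments of a positive measure with respect to a Chebyshev system of $2k$ functions on a compact interval can be matched by a positive measure with at most $k$ atoms [13, Chapter II]. Apply this to $\sum a_i\delta_{b_i}$ and adjust the intercept. We obtain $\zeta^*\in\mathcal M_k$, with non-negative coefficients at rates $\beta^*$, that agrees with $\eta$ at every $x_j$.

Let $t$ be any other dose. On the points $\{t,x_0,\dots,x_{2k}\}$, let $\ell$ annihilate $V$ and let $\ell^*$ annihilate $V(\beta^*,\beta^*)$. Their coefficients at $t$ have the same sign. By (A.1),
$$
\ell^*(\eta-\zeta^*)=\ell^*(\eta)\ge0,\qquad \ell(\eta-\zeta^*)\le\ell(\eta)=\ell(\eta-v).
$$
Both $\eta-\zeta^*$ and $\eta-v$ vanish at the $x_j$, so $|(\eta-\zeta^*)(t)|\le|(\eta-v)(t)|$. ∎

### A.2. An auxiliary entire function

We discretize a logarithmic potential by placing zeros at centres of mass, a standard device in weighted approximation [17]. The point here is that the constants are absolute.

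**Lemma A.1.** *Let $\alpha_0,\dots,\alpha_n>0$ and $W(r)=\prod_j e^{r/\alpha_j}/(1+r/\alpha_j)$. There is an even entire function $G$, real on the real axis, such that $|G(r)|\le C|W(r)|$ for $\operatorname{Re}r\ge0$ and $G(r)\ge cW(r)$ for $r>0$.*

*Proof.* Put $N(x)=\pi^{-1}\sum_j\{x/\alpha_j-\arctan(x/\alpha_j)\}$. For $\operatorname{Re}r>0$ we have
$$
\int_0^\infty\log\Big(1+\frac{r^2}{x^2}\Big)dx=\pi r,\qquad
\int_0^\infty\log\Big(1+\frac{r^2}{x^2}\Big)\frac{\alpha\,dx}{\alpha^2+x^2}=\pi\log\Big(1+\frac r\alpha\Big).
$$
Therefore $\log|W(r)|=\int_0^\infty\log|1+r^2/x^2|\,dN(x)$.

The function $N'$ increases and $N'(x)/x^2$ decreases, so $1\le xN'/N\le3$. The inverse function $X$ of $N$ thus satisfies
$$
(v/u)^{1/3}\le X(v)/X(u)\le v/u,\qquad 0<u\le v.\tag{A.3}
$$
For $k\ge1$ and $z\in\mathbb C$ set
$$
l_k=X(k)-X(k-1),\qquad y_k=\int_{k-1}^kX(u)\,du,\qquad e_k(z)=\int_{k-1}^k\log\frac{|y_k-z|}{|X(u)-z|}\,du .
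$$
By (A.3), $X(u)\ge ul_k$ for $u\le k$. Write $|z|=X(v)$ and $m(u)=\min(u,|u-v|)$. For $u\in(k-1,k]$, (A.3) gives
$$
|X(u)-z|\ge X(u)\,|1-(v/u)^{1/3}|\ge\tfrac14\,l_k\,m(u).
$$
It follows that $e_k(z)\le\int_{k-1}^k\log(1+4/m(u))\,du\le C$ for every $k$.

Let $m_k$ be the minimum of $m$ on $[k-1,k]$. In the Taylor expansion of $\log|x-z|$ at $y_k$, the linear term integrates to zero. Hence also $|e_k(z)|\le8/m_k^2$. At most four indices have $m_k<1$, and the sum of $m_k^{-2}$ over the others is at most $C$. So $\sum_ke_k(z)\le C$ for all $z$.

If $\operatorname{Re}z=0$, then $|X(u)-z|\ge ul_k$, and so $|e_k(z)|\le(k-1)^{-2}$ for $k\ge2$. In this case also $e_1(z)\ge\log(y_1/X(1))\ge-\log2$. Thus $\sum_ke_k(z)\ge-C$ on the imaginary axis.

Since $X$ grows linearly at infinity, $G(r)=\prod_k(1+r^2/y_k^2)$ is entire. For $\operatorname{Re}r>0$,
$$
\log|G(r)/W(r)|=\sum_k\{e_k(ir)+e_k(-ir)-2e_k(0)\}.
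$$
This gives both bounds. The upper bound extends to $\operatorname{Re}r=0$ by continuity. ∎

### A.3. Proof of Theorem 3.1(a)

Rescale so that $T=1$. Enlarging $\Theta$ if necessary, assume that $B\ge1$.

**Proposition A.1.** *Let $b_1,\dots,b_n\in[0,B]$ and $P(s)=\prod_{j=1}^n(s-b_j)$. Let $E$ be the span of the functions $t^le^{-b_jt}$ with $l$ less than the multiplicity of $b_j$. There is a real $h\in L^2[0,1]$, orthogonal to $E$, such that $\int_0^1h^2t^{2/3}dt\le CB^{2/3}$ and*
$$
\operatorname{sign}P(\lambda)\int_0^1h(t)e^{-\lambda t}dt\ge d_\infty(e^{-\lambda t},E)\qquad\text{for all }\lambda\in[0,B].
$$

The theorem follows by applying this to the list $(0,\Lambda)$, for which $E=V(\Lambda)$. Since $\xi_0$ has density $t^{-2/3}/3$, the function $3t^{2/3}h$ represents the same functional in $L^2(\xi_0)$. Its squared norm there is at most $CB^{2/3}$. The Cauchy–Schwarz inequality gives $\operatorname{eff}(\xi_0;\Lambda,\lambda)\ge cB^{-2/3}$ for $\lambda\notin\Lambda$, and continuity gives the remaining cases. If $\Lambda=(\beta,\beta)$, then $P\ge0$ on $\Theta$, and Lemma 2.2 yields $\Psi_T(\xi_0)\ge\Psi_{\rm all}(\xi_0)\ge cB^{-2/3}$.

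*Proof of the proposition.* Introduce an auxiliary rate $b_0=0$. Define $w>0$ and $r_j=\sqrt{b_j^2+w^2}$ by
$$
\sum_{j=0}^n\frac1{r_j}=\frac12.\tag{A.4}
$$
We need only consider $\lambda$ with $P(\lambda)\ne0$. Put
$$
\rho=\sqrt{\lambda^2+w^2},\qquad\Phi(\lambda)=e^{(\rho-\lambda)/2}\prod_{j=1}^n\frac{|\lambda-b_j|}{\rho+r_j},
$$
and, for $R\ge w$,
$$
\theta(R)=\sum_{j=0}^n\frac1{\max(R,r_j)},\qquad S(R)=\frac1R+\sum_{j=0}^n\frac1{r_j}\min\Big(\frac{r_j}R,\frac R{r_j}\Big)^2.
$$
We bound the uniform distance in terms of $\Phi$, construct an annihilator of $E$ for each scale $R$, and add the annihilators over dyadic scales.

**Step 1.** *If $R\le\rho\le2R$, then*
$$
d_\infty(e^{-\lambda t},E)\le\frac{C\,\Phi(\lambda)}{\sqrt{RS(R)}}.\tag{A.5}
$$

Let $\kappa=w^2/4$, $s(p)=p-\kappa/p$, $p_j=(r_j+b_j)/2$ and $q=(\rho+\lambda)/2$. Then
$$
s(p_j)=b_j,\qquad s(q)=\lambda,\qquad\frac\kappa q=\frac{\rho-\lambda}2,\qquad\frac{q-p_j}{q+p_j}=\frac{\lambda-b_j}{\rho+r_j}.
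$$
For $0\le t\le1$ consider
$$
J_t(p)=e^{-ts(p)-\kappa/p}\,s'(p)\,\frac{q^2p^3}{(p-q)(p+q)^5}\prod_{j=1}^n\frac{p+p_j}{p-p_j}.
$$
The exponent equals $-tp-(1-t)\kappa/p$, which has non-positive real part in the right half-plane. There, $J_t$ is $O(|p|)$ at zero and $O(|p|^{-3})$ at infinity. Hence $-(2\pi)^{-1}\int_{\mathbb R}J_t(iy)\,dy$ is the sum of the residues in that half-plane.

As functions of $t$, the residues at the $p_j$ belong to $E$. The residue at $q$ is $\pm s'(q)e^{-\lambda t}/(32\Phi(\lambda))$, where $s'(q)\ge1$. By conjugate symmetry,
$$
d_\infty(e^{-\lambda t},E)\le C\Phi(\lambda)\sup_{0\le t\le1}|I_t|,\qquad I_t=\int_0^\infty J_t(iy)\,dy.
$$
With $y=qx$ we can write $I_t=\int_0^\infty e^{i\psi(y)}(1-\kappa/y^2)Y(x)\,dx$, where
$$
\psi(y)=-ty+\frac{(1-t)\kappa}y+2\sum_{j=0}^n\arctan\frac y{p_j},\qquad
Y(x)=\pm\frac{(ix)^3e^{-2i\arctan(qx/p_0)}}{(ix-1)(ix+1)^5}.
$$
The function $Y$ vanishes at $0$ and $\infty$ and has total variation at most $C$. Since $\kappa\le q^2$,
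$$
|(1-\kappa/y^2)Y(x)|\le\frac x{(1+x^2)^2}\le\min(x,x^{-3}).\tag{A.6}
$$
In particular, $|I_t|\le C$.

We improve this by an argument of van der Corput type. From (A.4) and $r_jp_j=p_j^2+\kappa$ we obtain the factorization
$$
\psi'(y)=\Big(1-\frac\kappa{y^2}\Big)u(x),\qquad u(x)=\sum_{j=0}^n\frac2{r_j}\,\frac{p_j^2}{p_j^2+q^2x^2}-t .
$$
The function $u$ is decreasing, and termwise comparison gives
$$
|u'(x)|\ge\sigma\min(x,x^{-3}),\qquad\sigma=|u'(1)|=\sum_{j=0}^n\frac4{r_j}\frac{p_j^2q^2}{(p_j^2+q^2)^2}.\tag{A.7}
$$
For $\delta>0$, split $I_t$ according to $1=\delta^2/(\delta^2+u^2)+u^2/(\delta^2+u^2)$. By (A.6) and (A.7), the first part has modulus at most
$$
\frac1\sigma\int_0^\infty\frac{\delta^2|u'|}{\delta^2+u^2}\,dx\le\frac{\pi\delta}\sigma .
$$
The second part equals
$$
\frac1{iq}\int_0^\infty\frac{Yu}{\delta^2+u^2}\,\frac d{dx}e^{i\psi(qx)}\,dx.
$$
Because $u$ is monotone, $Yu/(\delta^2+u^2)$ has total variation at most $C/\delta$. Integration by parts bounds this part by $C/(q\delta)$.

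Take $\delta=\sqrt{\sigma/q}$ and combine the result with $|I_t|\le C$. This gives $|I_t|\le C(1+q\sigma)^{-1/2}$. Finally, $R/2\le q\le2R$ and $r_j/2\le p_j\le r_j$ imply $1+q\sigma\ge cRS(R)$, which proves (A.5).

**Step 2.** *For each $R\ge w$ there is a real $h_R\in L^2[0,1]$ whose Laplace transform $F$ is $P$ times an entire function positive on $[0,\infty)$, and which satisfies*
$$
\int_0^1h_R^2t^{2/3}dt\le CR\,\theta(R)^{2/3},\qquad|F(\lambda)|\ge c\Phi(\lambda)\quad\text{if }R\le\rho\le2R.\tag{A.8}
$$

Put $\mu=1/\theta(R)$. The term $j=0$ in $\theta(R)$ shows that $\mu\le R$. Let $\alpha_0=R$ and $\alpha_j=\sqrt{(b_j+\mu)^2+w^2}$ for $j\ge1$. By (A.4), $\tau=\sum_{j=0}^n1/\alpha_j\le1/2$.

Write $z=s+\mu$ and $r=\sqrt{z^2+w^2}$ with $\operatorname{Re}r\ge0$. With $G$ from Lemma A.1, define
$$
F(s)=e^{-\tau z}G(r)\prod_{j=1}^n\frac{s-b_j}{\alpha_j},\qquad
H(s)=\frac{e^{\tau(r-z)}}{1+r/R}\prod_{j=1}^n\frac{s-b_j}{r+\alpha_j}.
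$$
Since $G$ is even, $F/P$ is entire. By the lemma, $e^{\tau z}F$ has exponential type at most $\tau$ and $|F|\le C|H|$. Also $F/P\ge cH/P>0$ on $[0,\infty)$.

On the line $z=iy$ we have $|s-b_j|^2=\alpha_j^2-r^2$. If $|y|\ge w$, then $r$ is imaginary and
$$
|H|=\frac R{\sqrt{R^2+y^2-w^2}}\le\min(1,R/|y|).
$$
If $|y|<w$, then $0<r\le w$. In this case the inequality $e^x\sqrt{(1-x)/(1+x)}\le1$ on $[0,1]$, applied to $x=r/\alpha_j$ for $j\ge1$, gives $|H|\le e$.

The integral of $|F|^2$ over this line is therefore at most $CR$. By the Paley–Wiener theorem, $F(s)=\int_0^{2\tau}f(t)e^{-zt}dt$ for a real $f$ with $\int f^2\le CR$. Set $h_R=fe^{-\mu t}$, extended by zero. As $t^{2/3}e^{-2\mu t}\le\mu^{-2/3}$, the first part of (A.8) follows.

Now let $s=\lambda$ with $R\le\rho\le2R$. Then $z<r\le\rho+\mu\le3R$, so
$$
\frac{H(\lambda)}{P(\lambda)}\ge\frac14Q(\mu),\qquad Q(\mu)=\prod_{j=1}^n\frac{e^{(r-z)/\alpha_j}}{r+\alpha_j}.
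$$
Let the shift in the definitions of $z$, $r$ and $\alpha_j$ vary from $0$ to $\mu$, with $w$ fixed. Throughout, $r-z\le w^2/r$ and $w\le\min(r,\alpha_j)$. The logarithmic derivative of the $j$th factor of $Q$ is thus at least
$$
-\frac{w^2}{r^2\alpha_j}-\frac{w^2}{r\alpha_j^2}-\frac2{r+\alpha_j}\ge-\frac4{\max(r,\alpha_j)}\ge-\frac4{\max(R,r_j)}.
$$
Hence $Q(\mu)\ge e^{-4}Q(0)$. By (A.4), $|P(\lambda)|Q(0)=\Phi(\lambda)e^{-(\rho-\lambda)/w}\ge\Phi(\lambda)/e$. This completes the proof of (A.8).

**Step 3.** Let $R$ run through the numbers $w,2w,4w,\dots$ that do not exceed $\sqrt{B^2+w^2}$, and put
$$
h=C_1\sum_R\frac{h_R}{\sqrt{RS(R)}}.
$$
Each term is orthogonal to $E$, and its transform has the sign of $P$. By (A.5) and (A.8), $h$ satisfies the required lower bound for a suitable absolute constant $C_1$. By the triangle inequality and (A.8), it remains to show that
$$
\sum_R\big\{\theta(R)^{2/3}/S(R)\big\}^{1/2}\le CB^{1/3}.\tag{A.9}
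$$

If $w>B$, only $R=w$ occurs, and all $r_j$ lie in $[w,\sqrt2w]$. Then $S\ge1/4$ and $\theta\le1/2$, so (A.9) holds.

If $w\le B$, all $R$ and $r_j$ are at most $\sqrt2B$. Write $\theta=\theta_1+\theta_2$, where $\theta_1$ collects the terms with $r_j\le R$. Using (A.4) and the Cauchy–Schwarz inequality for the middle bound, we have
$$
S\ge\frac1R,\qquad S\ge\frac1{R^2}\sum_{r_j\le R}r_j\ge2\theta_1^2,\qquad S\ge R^2\sum_{r_j>R}r_j^{-3}\ge\frac{R^2\theta_2}{2B^2}.
$$
Since also $\theta_2\le1/2$, these give
$$
\theta_1^{2/3}/S\le R^{2/3},\qquad\theta_2^{2/3}/S\le\min(R,\,2B^{4/3}/R).
$$
The square roots of these bounds, summed over dyadic $R\le\sqrt2B$, form geometric series with total at most $CB^{1/3}$. This proves (A.9). ∎

### A.4. Proof of Theorem 3.1(b)

Take $T=1$. It suffices to bound $\Psi_T$, and we may assume that $B$ exceeds a large absolute constant. Then $\lambda=B^{2/3}$ lies in $\Theta$. For even $n\le B/10$, let $\Lambda_n$ consist of $n$ copies of $B$, and put
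$$
V=V(\Lambda_n),\qquad t_n=\frac{2n}B,\qquad H_n(s)=\Big(\frac{B-s}{B+s}\Big)^n.
$$
With $\alpha_1(z)=z(1+z)^{-5}$ and $\alpha_2(z)=(1+z)^{-1}(1-z)^{-3}$, define
$$
f_j(t)=\frac1{2\pi}\int_{\mathbb R}e^{iyt}H_n(iy)\alpha_j(iy/\lambda)\,dy=\frac\lambda{2\pi}\int_{\mathbb R}e^{ix\lambda(t-t_n)}\chi_j(x)\,dx,
$$
where $\chi_j(x)=\alpha_j(ix)\exp\{i\lambda t_nx-2in\arctan(\lambda x/B)\}$. The derivative of this last phase lies between $0$ and $t_n\lambda^3x^2/B^2\le x^2$. Hence $|\chi_j|+|\chi_j'|\le C/(1+x^2)$. Consequently
$$
|f_j(t)|\le\frac{C\lambda}{1+\lambda|t-t_n|},\qquad\int_{\mathbb R}|f_j|\,dt\le C.\tag{A.10}
$$
The first bound follows by integration by parts, and the second from the Cauchy–Schwarz inequality and Plancherel's theorem.

For $t\ge0$, the residues at $-\lambda$ and $-B$ show that $f_2\in\lambda e^{-\lambda t}/(8H_n(\lambda))+V$. Therefore
$$
d_\xi(\varphi_\lambda,V)^2\le CH_n(\lambda)^2\int\frac{\xi(dt)}{(1+\lambda|t-t_n|)^2}.\tag{A.11}
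$$

Next we bound $D=d_\infty(\varphi_\lambda,V)$ from below. Note that $D\le1$. Write the error of best approximation as $f=e^{-\lambda t}+a_0+u$, where $e^{Bt}u$ is a polynomial of degree less than $n$.

The function $f_1$ is supported on $[0,\infty)$ and has Laplace transform $H_n(s)\alpha_1(s/\lambda)$. It therefore annihilates $V$ on the half-line, and $\int_0^\infty f_1f\,dt=H_n(\lambda)/32$. By (A.10),
$$
\sup_{t\ge0}|f(t)|\ge cH_n(\lambda).
$$
Let $M=\max_{[0,1/2]}|u|$. Chebyshev's bound for the growth of a polynomial outside an interval gives
$$
|u(t)|\le(8t)^ne^{-B(t-1/2)}M\le e^{-B/4}M,\qquad t\ge1 .
$$
On $[0,1]$ we have $|u(t)-u(1)|\le2D+1\le3$, so $M\le4$ for large $B$. It follows that
$$
\sup_{t\ge0}|f(t)|\le D+e^{-\lambda}+8e^{-B/4}.
$$
For large $B$, $H_n(\lambda)\ge e^{-\lambda/4}$ uniformly in $n\le B/10$. The last two terms are thus negligible, and $D\ge cH_n(\lambda)$.

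Lemma 2.1 and (A.11) now give
$$
\Psi_T(\xi)\le C\int(1+\lambda|t-t_n|)^{-2}\,\xi(dt)
$$
for every even $n$ with $0\le n\le B/10$. There are at least $B/20$ such $n$. The $t_n$ have spacing $4/B$, so the sum of the integrands is at most $CB/\lambda$ for every $t$. Averaging over $n$ yields $\Psi_T(\xi)\le C/\lambda=CB^{-2/3}$. ∎

### A.5. Proofs of Theorem 3.2 and Corollary 3.1

Let $U(b)=\int K(b,b')\,\nu(db')$. The first-order conditions in (3.1) state that $U\ge\varepsilon$ on $\Theta$, with equality on the support of $\nu$. As a function of $p_b$, $U$ extends analytically to $(0,\infty)$ and tends to zero at infinity. The support of $\nu$ is therefore finite.

Substitute $t=T/(1+y^2)$ and $z=iy$, and write $\langle f\rangle=(2\pi)^{-1}\int_{\mathbb R}f(iy)\,dy$. Then $\varphi_b=1-bT/(p_b^2-z^2)$. Put
$$
k_b(z)=\frac{\sqrt{2p_b}}{z+p_b},\qquad O(z)=\varepsilon^{-1/2}\int k_b(z)\,\nu(db).
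$$
A change of variables gives $\int f\,d\omega_b=\langle f|k_b|^2\rangle$. On the imaginary axis,
$$
2\operatorname{Re}(k_b\overline{k_{b'}})=K(b,b')\,(|k_b|^2+|k_{b'}|^2).
$$
Since $U=\varepsilon$ on the support of $\nu$, this implies $|O|^2=\int|k_b|^2\nu(db)$. Hence
$$
\int f\,d\xi^*=\langle f|O|^2\rangle,\qquad\sqrt{2p_b}\,O(p_b)=\frac{U(b)}{\sqrt\varepsilon}\ge\sqrt\varepsilon\quad(b\in\Theta).\tag{A.12}
$$
Also $\operatorname{Re}O>0$ in the closed right half-plane.

**Lower bounds.** Fix $\Lambda$ of length $n$ and $b\in\Theta\setminus\Lambda$. Write $p=p_b$ and
$$
Q(z)=\prod_{\lambda\in\Lambda}\frac{z-p_\lambda}{z+p_\lambda},\qquad
Z(z)=\frac12\Big\{Q(z)\frac{z-p}{z+p}+\frac1{Q(z)}\frac{z+p}{z-p}\Big\}.
$$
This is the classical Chebyshev–Markov fraction [1]. It is even and belongs to $V(\Lambda,b)$. As $y$ runs from $0$ to $\infty$, it is the cosine of an angle that moves monotonically through $(n+1)\pi$, starting at a multiple of $\pi$. So it alternates at $n+2$ points, and $d_\infty(Z,V(\Lambda))=1$. Comparing residues at $p$ gives
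$$
\varphi_b-\frac{bT\,Q(p)}{2p^2}Z\in V(\Lambda).\tag{A.13}
$$

For $u=k_b$ or $u=O$, define the bounded even function
$$
h_u(y)=-\operatorname{Re}\frac{Q(iy)u(iy)}{O(-iy)} .
$$
For $f\in V(\Lambda,b)$ we have $\int fh_u\,d\xi^*=-\langle fQuO\rangle$. This is the sum of the residues of $fQuO$ in the right half-plane. If $f\in V(\Lambda)$, there are no poles there. If $f=Z$, the only pole is $p$. Thus
$$
h_u\perp V(\Lambda),\qquad\int Zh_u\,d\xi^*=p\,u(p)\,O(p).\tag{A.14}
$$
Since $\langle|u|^2\rangle=1$,
$$
\int h_u^2\,d\xi^*=\frac12+\frac12\Big\langle Q(z)^2u(z)^2\frac{O(z)}{O(-z)}\Big\rangle .
$$

The last term is non-positive. Indeed, $O(-z)$ is a finite sum $\sum_ic_i/(q_i-z)$ with $c_i,q_i>0$. Its zeros are simple and lie between consecutive $q_i$, and its derivative is positive at each of them. All residues of the integrand in the right half-plane are therefore non-negative, and $\langle\cdot\rangle$ is minus their sum. Hence $\int h_u^2\,d\xi^*\le1/2$.

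This sign argument supplies a factor of two at every finite order. For polynomials and the equilibrium measure, an analogous factor was obtained by Alpan and Zinchenko [2].

For $u=k_b$, (A.12) and (A.14) give $\int Zh_u\,d\xi^*\ge\sqrt\varepsilon/2$. So $\operatorname{eff}(\xi^*;\Lambda,b)\ge\varepsilon/2$, and by continuity $\Psi(\xi^*)\ge\varepsilon/2$.

For $u=O$, the function $h_u$ does not depend on $b$, and $\int Zh_u\,d\xi^*\ge\varepsilon/2$. If $\Lambda=(\beta,\beta)$, the coefficient of $Z$ in (A.13) is positive and equals $d_\infty(\varphi_b,V(\Lambda))$. Lemma 2.2 with $h=\sqrt2\,h_O$ gives $\Psi_{\rm all}(\xi^*)\ge\varepsilon^2/2$.

**Upper bound.** We use Szegő's theorem in the following form [15, Sections 2.3 and 13.1]. Let $\xi$ be a probability measure on $[-1,1]$ whose absolutely continuous part has density $f$ with respect to the arcsine law $\omega$. Then
$$
\lim_{n\to\infty}4^n\min_{\deg v\le n}\int(x^{n+1}-v(x))^2\,\xi(dx)=\frac12\exp\int\log f\,d\omega,
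$$
where the right-hand side is zero if the integral is $-\infty$.

Fix $b$ in the support of $\nu$. The variable $x=(y^2-p_b^2)/(y^2+p_b^2)$ is an affine function of $\varphi_b$, ranges over $[-1,1]$, and has the arcsine law under $\omega_b$. If $\Lambda$ consists of $n$ copies of $b$, then $V(\Lambda)$ is the space of polynomials in $x$ of degree at most $n$, and $d_\infty(x^{n+1},V(\Lambda))=2^{-n}$.

Let $f$ now be the density, with respect to $\xi^*$, of the absolutely continuous part of a design $\xi$. Apply Lemma 2.1 and let $n\to\infty$ through even values. Szegő's theorem gives
$$
\Psi_T(\xi)\le\frac12\exp\int\log\big(f\,|O/k_b|^2\big)\,d\omega_b .
$$
The rational function $O/k_b$ has no zeros or poles in the closed right half-plane, including infinity. By Poisson's formula and the equality case of (A.12),
$$
\int\log|O/k_b|^2\,d\omega_b=\log\{2p_bO(p_b)^2\}=\log\varepsilon .
$$
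Hence $\Psi_T(\xi)\le(\varepsilon/2)\exp\int\log f\,d\omega_b$. Take the geometric mean with respect to $\nu$ and use $\int\log f\,d\xi^*=-\mathrm{KL}(\xi^*\|\xi)$. This proves (3.2). Together with the lower bounds, it proves the theorem. ∎

**Proof of Corollary 3.1.** In the variable $v=\frac14\log(1+bT)$, the kernel is $\operatorname{sech}(v-v')$, which is positive definite. After a translation, $v$ ranges over $[-L,L]$ with $L=\frac18\log\mathcal R$. Equal masses at the endpoints have potential
$$
U(v)=\frac{\cosh v\,\cosh L}{\cosh^2v+\sinh^2L}
$$
and energy $U(L)=(1+\operatorname{sech}2L)/2$. By convexity of the energy, this measure is optimal if $U\ge U(L)$ on $[-L,L]$.

The potential is unimodal as a function of $\cosh v$, so it suffices that $U(0)\ge U(L)$. With $x=\cosh L$, this reads $(x-1)(x^2-x-1)\le0$. Equivalently $x\le g_0$, which is the stated bound on $\mathcal R$.

For large $L$, the uniform distribution gives $\varepsilon\le\pi/(2L)$. Let $m$ be Lebesgue measure on $[-L-\sqrt L,L+\sqrt L]$. Its potential is $\pi-o(1)$ uniformly on $[-L,L]$, and its energy is at most $2\pi(L+\sqrt L)$. The Cauchy–Schwarz inequality for the kernel, applied to $\nu$ and $m$, gives $(\pi-o(1))^2\le2\pi\varepsilon(L+\sqrt L)$. Hence $\varepsilon/2\sim\pi/(4L)=2\pi/\log\mathcal R$. ∎

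### A.6. Proof of Theorem 4.1

(a) The efficiency for estimating $\beta_j$ is $\operatorname{eff}(\xi;\Lambda,\beta_j)$, where $\Lambda$ is $(\beta,\beta)$ with one copy of $\beta_j$ removed.

For the $D$-efficiency, use the divided difference basis $1,g_1,\dots,g_{2k}$ of $V(\beta,\beta)$. The determinant of the information matrix is the product of the $2k$ squared $L^2(\xi)$-distances of $g_i$ from the span of its predecessors. Each factor is at least $\Psi(\xi)$ times the corresponding factor for any other design. Taking the $(2k+1)$th root gives the claim.

(b) For $n\le2k_0$, the products of the basis functions of the spaces $V(\Lambda,\lambda)$ form a compact family in $C[0,T]$. The Gram matrices under $\xi_N$ therefore converge to those under $\xi$, uniformly in $(\Lambda,\lambda)$. The limits are uniformly positive definite, so the $D_1$-efficiencies converge uniformly. The statement on $T$-efficiencies follows because the proof of the first inequality in Lemma 2.1 uses only $n=2k$. ∎

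## References

[1] Achieser, N.I. (1956). *Theory of Approximation*. New York: Ungar.

[2] Alpan, G. and Zinchenko, M. (2020). Sharp lower bounds for the Widom factors on the real line. *J. Math. Anal. Appl.* **484** 123729.

[3] Atkinson, A.C. and Fedorov, V.V. (1975). The design of experiments for discriminating between two rival models. *Biometrika* **62** 57–70.

[4] Braess, D. (1986). *Nonlinear Approximation Theory*. Berlin: Springer.

[5] Braess, D. and Dette, H. (2013). Optimal discriminating designs for several competing regression models. *Ann. Statist.* **41** 897–922.

[6] Dette, H. (1995). Optimal designs for identifying the degree of a polynomial regression. *Ann. Statist.* **23** 1248–1266.

[7] Dette, H., Melas, V.B. and Guchenko, R. (2015). Bayesian $T$-optimal discriminating designs. *Ann. Statist.* **43** 1959–1985.

[8] Dette, H., Melas, V.B. and Pepelyshev, A. (2004). Optimal designs for a class of nonlinear regression models. *Ann. Statist.* **32** 2142–2167.

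[9] Dette, H., Melas, V.B. and Shpilev, P. (2013). Robust $T$-optimal discriminating designs. *Ann. Statist.* **41** 1693–1715.

[10] Dette, H., Pepelyshev, A., Shpilev, P. and Wong, W.K. (2010). Optimal designs for discriminating between dose-response models in toxicology studies. *Bernoulli* **16** 1164–1176.

[11] Dette, H. and Titoff, S. (2009). Optimal discrimination designs. *Ann. Statist.* **37** 2056–2082.

[12] Imhof, L. and Studden, W.J. (2001). $E$-optimal designs for rational models. *Ann. Statist.* **29** 763–783.

[13] Karlin, S. and Studden, W.J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. New York: Wiley.

[14] Kiefer, J. and Wolfowitz, J. (1959). Optimum designs in regression problems. *Ann. Math. Statist.* **30** 271–294.

[15] Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle*, Parts 1 and 2. Providence, RI: Amer. Math. Soc.

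[16] Slob, W. (2002). Dose-response modeling of continuous endpoints. *Toxicol. Sci.* **66** 298–312.

[17] Totik, V. (1994). *Weighted Approximation with Varying Weight*. Lecture Notes in Math. **1569**. Berlin: Springer.
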